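# Controller-Independent Linear Distributed Observers: A Spectral Separation Principle and Its Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks when one linear time-invariant observer network can serve every state feedback gain $K$ whose poles lie in a prescribed region. The plant is controllable, jointly detectable and not asymptotically stable, and it has at least two independent inputs. In discrete time, real plant eigenvalues at or below $-1$ are excluded. The graph is strongly connected. The network must be consistent, meaning that no unstable plant mode appears in the response of its errors to the inputs.

We construct networks whose closed-loop poles are fixed stable poles together with the preimages of the eigenvalues of $A+BK$ under one scalar rational function. Conversely, every consistent network that serves a region containing a real interval (a half-line in continuous time) has this property, whatever its order. For such regions, existence is equivalent to a scalar interpolation problem, which the graph enters through a single integer.

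Three results follow. All stabilizing gains can be served if and only if every actuator node satisfies a local rank condition. Every compact stable region can be served in continuous time, and also in discrete time if the plant has spectral radius one. For exponentially unstable discrete-time plants with one communication round per sample, the closed disc of radius $\rho\in(0,1)$ can be served if and only if $\rho$ is below an explicit positive threshold. The designs use the global plant model and graph, but not $K$.

**Index Terms—** Distributed observers, separation principle, multi-channel systems, communication delay, Nevanlinna–Pick interpolation.

## I. Introduction

### A. Separation Principle in Pole Assignment

Let a linear system $(A,B,C)$ be controlled by $u=K\hat x$, where $\hat x$ comes from a Luenberger observer with gain $L$. The closed-loop characteristic polynomial is

$$\det(zI-A-LC)\,\det(zI-A-BK).\tag{1}$$

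The observer can therefore be built before $K$ is known. Moreover, however large $K$ is, it affects the closed-loop poles only through the eigenvalues of $A+BK$.

### B. Distributed Separation Problem

In a multi-channel system, node $i$ measures $y_i$, applies $u_i=K_i\hat x_i$, and communicates with its neighbors. An input acts on the plant before distant nodes hear of it, so the cancellation behind (1) fails. We ask whether a fixed linear network can nevertheless be designed first, so that any gain with poles in a given region can be connected afterwards.

### C. Current Solutions

*1) Joint design.* Communication removes the fixed modes that obstruct decentralized control [2], even under transmission delays [3]. In the observer-based schemes of [3] and [4], however, the observers contain the aggregate feedback matrix.

*2) Input decoupling and strong coupling.* Distributed unknown input observers reject remote inputs under a rank condition at every node [5], or by sliding modes under a joint geometric condition [6]. The continuous-time scheme of [7] avoids remote feedback gains by using strong consensus coupling. The closest linear result is that of Zhao, Yang, Chen and Parisini [8]. Their continuous-time observer serves a compact family of gains if a reduced Hurwitz condition holds and the consensus gain exceeds a bound that depends on the family.

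*3) Adaptation.* Cao and Yin [1] obtained a continuous-time observer that works with every stabilizing gain. It uses adaptive coupling gains and a discontinuous term, and it assumes an undirected graph and collective strong detectability. Their formulation of separation is the starting point of this paper.

### D. Limitations and Open Questions

These works leave three questions open.

- The failure of linear separation has been observed for particular architectures. Is it unavoidable?
- With two or more inputs, the gains that assign given poles form an unbounded set. Can a fixed linear network serve all of them under joint detectability alone?
- Arbitrarily strong coupling is unavailable with one communication round per sample. What survives of (1) in that case?

### E. New Approach

We delay the estimates deliberately, so that the nodes respond to an input in a coordinated way. Their response is the plant's own response with $z$ replaced by a scalar function $\phi=\alpha/\beta$. Then (1) becomes

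$$\Gamma(z)\,\det\big(\alpha(z)I-\beta(z)(A+BK)\big),\tag{2}$$

where $\Gamma$ is stable and independent of $K$. Theorem 1 constructs such networks. Theorem 2 shows that no consistent linear network can do better, for the plants and regions specified in Section II-E. Theorems 3–5 then answer the three questions for these plants.

Several tools are borrowed.

- Stability tests for systems with a substituted frequency variable are due to Hara et al. [9].
- The reduction of a robust stabilization problem to scalar interpolation, and the treatment of boundary points, follow Khargonekar and Tannenbaum [10].
- Our latency combines delayed inversion [11] with retiming [12].
- Lemma 4 is in the spirit of the network realizations of [13].
- Lemma 5 resembles the Gleason–Kahane–Żelazko theorem [14], and its last step is a standard argument on principal minors [15].

## II. Preliminaries

### A. Notation

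Both time domains are treated together:

| | $\partial x$ | unstable region $\mathbb U$ | $\zeta$ |
|---|---|---|---|
| discrete time | $x(t+1)$ | $\lvert z\rvert\ge1$ | $z$ |
| continuous time | $\dot x$ | $\operatorname{Re}z\ge0$ | $z+1$ |

A polynomial is *stable* if it has no root in $\mathbb U$. A rational matrix, proper or not, is stable if it has no pole in $\mathbb U$. A set is *symmetric* if it is closed under conjugation. The symbol $O(z^k)$ refers to $z\to\infty$. For coprime polynomials $\alpha,\beta$, put $\operatorname{ord}(\alpha/\beta)=\deg\alpha-\deg\beta$.

We write $\chi_M$, $\sigma(M)$ and $\varrho(M)$ for the characteristic polynomial, spectrum and spectral radius of $M$. Further,

$$A_K=A+BK,\qquad P(z)=(zI-A)^{-1}B,\qquad \sigma_u=\sigma(A)\cap\mathbb U.$$

The size of the largest Jordan block of $A$ at $\lambda$ is $\kappa_\lambda$. For a rational matrix $V$, $\mathfrak p(V)$ is the factor of its Smith–McMillan pole polynomial whose roots lie in $\mathbb U$.

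### B. Problem Formulation

Consider the plant

$$\partial x=Ax+\sum_{i=1}^N B_iu_i=Ax+Bu,\qquad y_i=C_ix,\tag{3}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $C=\operatorname{col}(C_i)$. A node may lack an input or an output. The nodes with an input form the set $\mathcal N_a$ of *actuator nodes*.

Let $\mathcal N_i$ consist of node $i$ and its in-neighbors in a directed graph. Let $\mathcal I_i\subset\mathcal N_a$ index the inputs that node $i$ can read, including its own if it has one. The matrix $B_{-i}$ collects the $B_j$ with $j\notin\mathcal I_i$. An *observer network* is a real system

$$\partial\xi_i=\sum_{j\in\mathcal N_i}(E_{ij}\xi_j+F_{ij}y_j)+\sum_{j\in\mathcal I_i}J_{ij}u_j,\qquad \hat x_i=M_i\xi_i+G_iy_i .\tag{4}$$

Estimates are required at the actuator nodes. The dimensions of the $\xi_i$ are arbitrary, so (4) covers linear consensus observers and also observers that exchange auxiliary variables. In discrete time it allows one communication round per sample.

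Let $H_i$ be the transfer matrix from $u$ to $\hat x_i$ through (3) and (4). The network is

- *convergent* if $\hat x_i-x\to0$ from all initial states when $u=0$;
- *consistent* if no $H_i-P$ has a pole in $\sigma_u$.

Convergence is the usual requirement on a distributed observer. It makes $H_i-P$ stable, and so implies consistency.

A network *serves* a set $\Omega\subset\mathbb C\setminus\mathbb U$ if the closed loop formed by (3), (4) and $u_i=K_i\hat x_i$ is internally stable for every real $K=\operatorname{col}(K_i)$ with $\sigma(A_K)\subset\Omega$. The state and all estimation errors then decay exponentially.

**Problem 1.** Decide whether a consistent, or convergent, network serves $\Omega$, and construct one if so.

**Problem 2.** Determine how large $\Omega$ can be.

### C. Communication Links

Suppose the graph is strongly connected. Let $\ell_{ij}$ be the distance from $j$ to $i$, let $\bar\ell$ be the diameter, and put $\ell'_{ij}=\min\{\ell_{ik}:j\in\mathcal I_k\}$. The information that can reach node $i$ is

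$$\eta_i=D_i\begin{bmatrix}y\\u\end{bmatrix},\qquad D_i=\operatorname{diag}\Big(\operatorname{diag}_j(\zeta^{-\ell_{ij}}I),\ \operatorname{diag}_j(\zeta^{-\ell'_{ij}-1}I)\Big).$$

Its response to $u$ is the strictly proper matrix $Y_i=D_iZ$, where $Z=\operatorname{col}(CP,I)$.

Write $u_j=S_ju$. For $i,j\in\mathcal N_a$, let $d_{ij}$ be the least integer such that

$$\zeta^{-d_{ij}-1}S_j=RY_i\quad\text{for some proper real rational }R.\tag{5}$$

This is the extra delay with which node $i$ can learn $u_j$, through the links or through the plant. Clearly $0\le d_{ij}\le\ell'_{ij}\le\ell_{ij}$. Put $\bar d=\max d_{ij}$. The *latency* $d$ is the least integer for which there are integers $\tau_i$ with

$$d_{ij}\le d+\tau_i-\tau_j\qquad(i,j\in\mathcal N_a).\tag{6}$$

Thus $0\le d\le\bar d\le\bar\ell$ and $d_{ij}+d_{ji}\le2d$. In particular, $d=0$ if and only if $\bar d=0$, and $d=\bar d$ whenever $[d_{ij}]$ is symmetric.

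### D. Supporting Lemmas

**Lemma 1** [16]. Both $\mathfrak p(V_1+V_2)$ and $\mathfrak p(V_1V_2)$ divide $\mathfrak p(V_1)\mathfrak p(V_2)$. If $V=Q_1^{-1}Q_2$ with polynomial matrices $Q_1,Q_2$, then $\mathfrak p(V)$ divides $\det Q_1$. If $V$ is proper, $\mathfrak p(V)$ is the unstable factor of the characteristic polynomial of a minimal realization.

**Lemma 2** [17, Ch. 18]. Let $s>0$, and let $(T,g)$ be a controllable single-input pair, possibly complex, with $\sigma(T)\subset\{|z|>s\}$. Put $X=\sum_{k\ge1}s^{2k}T^{-k}gg^*(T^*)^{-k}$. There is a proper rational function $q$ with $\sup_{|z|\ge s}|q|<\gamma$ and $q(T)=T^d$ if and only if

$$\gamma^2X-T^dX(T^*)^d\succ0 .$$

Here $q(T)=T^d$ means that $\chi_T$ divides the numerator of $q-z^d$.

**Lemma 3.** Let $(A,B)$ be controllable, and let $\phi=\alpha/\beta$ be a nonconstant real rational function in lowest terms.

(i) For $\lambda\in\sigma(A)$, the matrix $P(\phi(z))-P(z)$ has no pole at $\lambda$ if and only if $\phi(z)-z$ vanishes there to order at least $\kappa_\lambda+1$.

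(ii) Suppose a network with state matrix $E=[E_{ij}]$ satisfies

$$H_i=\theta_i^{-1}P(\phi)\,\Theta,\qquad \Theta=\operatorname{diag}(\theta_jI)_{j\in\mathcal N_a},\tag{7}$$

for nonzero scalar rational functions $\theta_i$. Then its closed-loop characteristic polynomial is (2) for every $K$, and $\Gamma=\chi_A\chi_E/\det(\alpha I-\beta A)$ is a polynomial.

**Lemma 4.** Let $(C,A)$ be detectable and the graph strongly connected.

(i) Every network satisfies $H_i=R_iY_i$ for some proper real $R_i$.

(ii) Let $V$ be a real rational matrix, possibly improper, such that $VZ=\operatorname{col}(R_iY_i)_{i\in\mathcal N_a}$ with proper real $R_i$. Then some network has $\operatorname{col}(H_i)=VZ$, with the unstable factor of $\chi_E$ dividing $\mathfrak p(V)$.

The next lemma is the core of the converse. In it, $k_a$ is the $a$th row of $K$, $b_a$ is the $a$th column of $B$, and $\mathbf e_a$ is a unit vector.

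**Lemma 5.** Let $(A,B)$ be controllable, with $B$ of full column rank $m\ge2$. Let $H^1,\dots,H^m\in\mathbb R^{n\times m}$ and

$$f(K)=\det\big(I-\operatorname{col}(k_aH^a)_{a=1}^m\big).$$

Let $\mathcal J$ be a nonempty open real interval, and suppose $f$ has no zero on $\{K:\sigma(A_K)\subset\mathcal J\}$. Suppose also that $f$ is bounded on this set or that $\mathcal J$ is unbounded below. Then one of the following holds.

(a) There are a real $\mu\notin\sigma(A)$ and nonzero reals $\theta_a$ such that $H^a\mathbf e_b=(\theta_b/\theta_a)P(\mu)\mathbf e_b$ for all $a,b$.

(b) There is a real $c$ such that $H^a\mathbf e_a=cb_a$ for all $a$. If $c\ne0$, every column of $H^a$ is a multiple of $b_a$.

Lemmas 3–5 are proved in Sections VI-A to VI-C.

### E. Main Assumptions

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is detectable, $B$ has full column rank $m\ge2$, and $\sigma_u\neq\emptyset$.

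**Assumption 2.** The graph is strongly connected.

**Assumption 3.** $\Omega$ is symmetric and contains a nonempty open real interval. In continuous time this interval is unbounded below.

**Assumption 4.** In discrete time, either $d=\bar d$ or $A$ has no eigenvalue in $(-\infty,-1]$.

Assumptions 1 and 2 hold throughout. Assumption 3 is needed only for necessity. Assumption 4 is needed only to attain the latency $d$ in place of $\bar d$. It holds for every sufficiently fast zero-order-hold discretization.

## III. Spectral Separation over Networks

### A. Theoretical Results

Consider the following conditions on a real rational function $\phi=\alpha/\beta$ in lowest terms.

- **(C1)** $\operatorname{ord}\phi\ge d+1$.
- **(C2)** $\phi(z)-z$ vanishes to order at least $\kappa_\lambda+1$ at each $\lambda\in\sigma_u$.
- **(C3)** $\phi(z)\notin\Omega$ for $z\in\mathbb U$.
- **(C4)** $\phi(z)\notin\sigma(A)$ for $z\in\mathbb U\setminus\sigma_u$.

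The value $\phi(z)=\infty$ is allowed in (C3) and (C4).

**Theorem 1.** Let Assumptions 1, 2 and 4 hold, and let $\phi$ satisfy (C1) and (C2). There are a consistent network and a stable polynomial $\Gamma$, both independent of $K$, such that the closed-loop characteristic polynomial is (2) for every $K$. The network serves $\Omega$ if (C3) holds, and it is convergent if (C4) holds.

If $\operatorname{ord}\phi\ge\bar d+1$, Assumption 4 can be dropped, and one can take $H_i=P(\phi)$ at every actuator node.

The proof is in Section VI-D. Apart from fixed stable poles, the closed-loop poles are the solutions of $\phi(z)\in\sigma(A+BK)$. The classical principle is the case $\phi(z)=z$.

**Theorem 2.** Let Assumptions 1–3 hold. Every consistent network that serves $\Omega$ has the form (7) for some $\phi$ satisfying (C1)–(C3). If the network is convergent, $\phi$ also satisfies (C4).

Hence, under Assumptions 1–4, a consistent network serving $\Omega$ exists if and only if (C1)–(C3) are solvable. A convergent one exists if and only if (C1)–(C4) are solvable.

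The proof is in Section VI-E.

**Remark 1.** Theorem 2 assumes only stability, and it allows each controller a different estimate. It concludes that the estimates respond to the inputs in the same way, up to the scalar factors $\theta_i$. A node therefore cannot exploit its fresher local information except through these factors.

### B. An Implementation with Short Messages

The general construction relays individual inputs and outputs. A larger value of $\operatorname{ord}\phi$ avoids this. Choose $L=[L_1\ \cdots\ L_N]$ with $\sigma(A+LC)\cap\mathbb U=\emptyset$, and define

$$W=(\phi I-A)^{-1}(zI-A),\qquad \hat x_i=W(zI-A-LC)^{-1}\sum_j(B_ju_j-L_jy_j).\tag{8}$$

This is a Luenberger estimate followed by the filter $W$. If $\operatorname{ord}\phi\ge2\bar\ell+2$, it can be computed as follows.

1. Accumulate the sum along a shortest-path tree toward node 1. Pad each term so that it passes through exactly $\bar\ell+1$ sections $\zeta^{-1}$.
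2. At node 1, run a minimal realization of the strictly proper filter $\zeta^{2\bar\ell+1}W(zI-A-LC)^{-1}$.
3. Return the result along a shortest-path tree, through exactly $\bar\ell$ sections to each node.

Each link carries at most $2n$ numbers. The proof of Theorem 1 applies to this network with $\Theta=I$.

## IV. Pole Regions That Can Be Served

### A. Theoretical Results

We begin with separation in the full sense of [1].

**Theorem 3.** Under Assumptions 1 and 2, a consistent network serves all stabilizing gains if and only if

$$\operatorname{rank}(C_iB_{-i})=\operatorname{rank}B_{-i}\qquad\text{for every }i\in\mathcal N_a.\tag{9}$$

In that case the network can be chosen convergent.

Condition (9) is the local rank condition of [5], where it is imposed to decouple unknown inputs. Theorem 3 shows that closed-loop stability alone already forces it. Adding links or observer states does not help unless a node gains direct access to more inputs. When (9) fails, some departure from linear time-invariant dynamics, such as the adaptation in [1], is unavoidable for a consistent observer.

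Restricting the poles changes the answer.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that time is continuous, or that time is discrete and $\varrho(A)=1$. Then every compact set $\Omega\subset\mathbb C\setminus\mathbb U$ is served by a convergent network. One can take $\operatorname{ord}\phi$ as large as desired, so the implementation in Section III-B applies.

For exponentially unstable discrete-time plants there is a sharp limit. Let $(T,g)$ be a real controllable single-input pair with

$$\chi_T(z)=\prod_{\lambda\in\sigma(A),\ |\lambda|>1}(z-\lambda)^{\kappa_\lambda+1}.$$

Let $X\succ0$ solve $TXT^\top-X=gg^\top$, and define

$$\rho^*=\big\|X^{-1/2}T^dX^{1/2}\big\|^{-1}.\tag{10}$$

**Theorem 5.** In discrete time, let Assumptions 1, 2 and 4 hold and let $\varrho(A)>1$. For $0<\rho<1$, a consistent network serves the disc $\{|\mu|\le\rho\}$ if and only if $\rho<\rho^*$.

We have $0<\rho^*\le\varrho(A)^{-d}$. For fixed $A$ and $d\ge1$, $\rho^*$ lies within constant factors of $d^{-\kappa}\varrho(A)^{-d}$, where $\kappa$ is the largest $\kappa_\lambda$ with $|\lambda|=\varrho(A)$.

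If $A$ has only one eigenvalue $\lambda$ outside the closed unit disc, and it is semisimple, then

$$\rho^*=\frac{|\lambda|^{-d}}{c+\sqrt{1+c^2}},\qquad c=\frac d2\Big(|\lambda|-\frac1{|\lambda|}\Big).\tag{11}$$

Thus, whatever the latency, one fixed network serves all gains that place the poles close enough to the origin. This includes every deadbeat gain. The networks of Theorem 5 need not be convergent in open loop.

Persistent references of known frequencies do not reduce the range.

**Theorem 6.** Let $\Lambda$ be a finite symmetric subset of the boundary of $\mathbb U$. In the setting of Theorem 5, assume $-1\notin\Lambda$ or $d=\bar d$. The networks in Theorems 4 and 5 can be chosen to have the following property.

Let $K$ have its poles in the served region. Let $r$ be a real linear combination of the signals $\lambda^t$ (in continuous time, $e^{\lambda t}$) with $\lambda\in\Lambda$. Then $u_i=K_i\hat x_i+r_i$ gives $\hat x_i-x\to0$ and $x-x_r\to0$, where $\partial x_r=A_Kx_r+Br$.

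Theorems 3–6 are proved in Sections VI-F to VI-I.

### B. Application to Heterogeneous Multi-Agent Systems

Consider $N\ge2$ dynamically decoupled agents on a connected undirected graph, as in [1, Sec. III-B]. Each agent is actuated and reads only its own input and output. Let Assumption 1 hold.

The columns of $Y_i$ that belong to $u_j$ are $O(z^{-\ell_{ij}-1})$. Hence $d_{ij}=\ell_{ij}$, and the latency is the diameter of the graph. Since $C_iB_{-i}=0$, no consistent linear network serves all stabilizing gains, even on the complete graph.

For agents that are chains of integrators, in either time domain, every compact stable region is served by a convergent network. For exponentially unstable discrete-time agents, the largest disc is given by (10) with $d$ equal to the diameter.

### C. Numerical Example

Take two neighboring agents $x_i(t+1)=2x_i(t)+u_i(t)$, $y_i=x_i$. Here $d=1$, and (11) gives $\rho^*=1/4$. Let

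$$\phi(z)=\frac{z^2(5z-4)}{4(4z-5)},\qquad W(z)=\frac{z-2}{\phi(z)-2}=\frac{4(4z-5)}{5z^2+6z-20}.$$

Then $\phi(2)=2$ and $\phi'(2)=1$. Also $|\phi|\ge1/4$ for $|z|\ge1$, because $|5z-4|^2-|4z-5|^2=9(|z|^2-1)$.

Agent $j$ computes $Wy_j$. As $W$ is strictly proper, it can send the next value to its neighbor one step ahead. Both agents use $\hat x=\operatorname{col}(Wy_1,Wy_2)$. The closed-loop characteristic polynomial is

$$\tfrac1{25}\,z^2\det\big(z^2(5z-4)I-4(4z-5)(2I+K)\big).$$

It is stable whenever $\varrho(2I+K)<1/4$. By Theorem 5, no consistent network of any order serves the closed disc of radius $1/4$.

For instance, consider the deadbeat gains

$$2I+K=\begin{bmatrix}a&a\\-a&-a\end{bmatrix},\qquad a\in\mathbb R.$$

For every $a$, the closed-loop poles are at $0$ and $4/5$. Suppose instead that each agent uses its own exact state and the prediction $2x_j(t-1)$ of its neighbor's. The characteristic polynomial is then $z^4-a^2z^2+4a^2$, which is unstable for $|a|\ge1/2$.

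## V. Conclusion

Under Assumptions 1–4, linear distributed separation is equivalent to a scalar interpolation problem. The unrestricted principle holds only at zero latency. At positive latency it survives in the form (2), on pole regions whose size can be computed.

The results have three limits. The constructions use the global model and a fixed graph. The converse concerns consistent linear time-invariant networks. It also relies on serving all gains with the prescribed poles, so a network built for a bounded set of gains may exceed $\rho^*$. Local design of these networks, and the corresponding limits for time-varying observers, remain open.

## VI. Appendix

### A. Proof of Lemma 3

(i) Let $\Pi_\mu$ be the spectral projectors of $A$. Then

$$P(z)=\sum_{\mu\in\sigma(A)}\sum_{k=1}^{\kappa_\mu}(z-\mu)^{-k}(A-\mu I)^{k-1}\Pi_\mu B .$$

The coefficient matrices are linearly independent, since by controllability $p(A)B=0$ implies $p(A)=0$ for any polynomial $p$. In particular, every eigenvalue of $A$ is a pole of $P$. Moreover, $P(\phi)-P$ is analytic at $\lambda$ if and only if every $(\phi-\mu)^{-k}-(z-\mu)^{-k}$ is.

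The term with $\mu=\lambda$ and $k=1$ is analytic exactly when $\phi(\lambda)=\lambda$ and $\phi'(\lambda)=1$. The terms with $\mu\ne\lambda$ are then analytic too. If $\phi-z\sim c(z-\lambda)^j$ with $j\ge2$, then

$$(\phi-\lambda)^{-k}-(z-\lambda)^{-k}\sim-kc\,(z-\lambda)^{j-k-1}.$$

This is analytic for all $k\le\kappa_\lambda$ exactly when $j\ge\kappa_\lambda+1$.

(ii) For any network, the cascade of (3) and (4) is strictly proper. Its closed-loop characteristic polynomial is therefore

$$\chi_{\rm cl}(z;K)=\chi_A(z)\chi_E(z)\det\big(I-\operatorname{col}(K_iH_i(z))\big).\tag{12}$$

Under (7), $\operatorname{col}(K_iH_i)=\Theta^{-1}KP(\phi)\Theta$. So the determinant equals $\det(\alpha I-\beta A_K)/\det(\alpha I-\beta A)$, which gives (2).

For any $z_0\in\mathbb C$, pole placement yields a $K$ with $\det(\alpha(z_0)I-\beta(z_0)A_K)\ne0$. Hence $\Gamma$ has no pole at $z_0$. ∎

### B. Proof of Lemma 4

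(i) The $(i,j)$ block of $E^k$ vanishes for $k<\ell_{ij}$. So the $(i,j)$ block of $(zI-E)^{-1}$ is $O(z^{-\ell_{ij}-1})$. Consequently, the network's transfer matrix to $\hat x_i$ is $O(z^{-\ell_{ij}})$ from $y_j$ and $O(z^{-\ell'_{ij}-1})$ from $u_j$. It thus equals $R_iD_i$ with $R_i$ proper.

(ii) The signals $\eta_i$ are obtained by relaying along shortest paths through sections $\zeta^{-1}$, which are stable. We split each estimate into a local part and a part that is slow enough to be computed at node 1.

Put $k=2\bar\ell+1$. Let $R_i^0$ be a polynomial in $\zeta^{-1}$ with $R_i-R_i^0=O(z^{-k})$, and set $V'=V-\operatorname{col}(R_i^0D_i)$. Then $V'Z=O(z^{-k-1})$.

Choose $L$ with $\sigma(A+LC)\cap\mathbb U=\emptyset$, and define the stable matrices

$$\mathcal L=(zI-A-LC)^{-1}[-L\ \ B],\qquad \Psi=[I\ \ 0]-C\mathcal L .$$

They satisfy $\mathcal LZ=P$ and $\Psi Z=0$. Use subscripts $y$ and $u$ for the two block columns. Then $\Psi_y(\infty)=I$.

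Truncate the expansion of $V'_y\Psi_y^{-1}$ at infinity to a Laurent polynomial $Q$ in $\zeta$ with remainder $O(z^{-k})$. Put $V''=V'-Q\Psi$. Then $V''Z=V'Z$, and

$$V''_y=O(z^{-k}),\qquad V''_u=V'Z-V''_yCP=O(z^{-k-1}).$$

It follows that $\tilde V=\zeta^{\bar\ell}V''D_1^{-1}$ is strictly proper.

Node 1 applies a minimal realization of $\tilde V$ to $\eta_1$. The block of the output belonging to node $i$ is sent to it through exactly $\bar\ell$ sections $\zeta^{-1}$. Node $i$ then adds $R_i^0\eta_i$. This network has the form (4), and its input response is

$$\big(\operatorname{col}(R_i^0D_i)+V''\big)Z=VZ.$$

Its components are connected without feedback, so the unstable factor of $\chi_E$ is $\mathfrak p(\tilde V)$. Since $\tilde V$ arises from $V$ by adding and multiplying by stable matrices, $\mathfrak p(\tilde V)$ divides $\mathfrak p(V)$ by Lemma 1. ∎

### C. Proof of Lemma 5

The polynomial $f$ is affine in each row of $K$, and $f(0)=1$. Let $\mathcal O$ be the open set of gains for which $A_K$ has $n$ distinct eigenvalues in $\mathcal J$.

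*Step 1: isospectral directions.* Let $K\in\mathcal O$ and $wA_K=\mu w$ with $w\ne0$. For $v\in\mathbb R^m$,

$$\chi_{A_{K+vw}}(s)=\chi_{A_K}(s)\,\frac{s-\mu-wBv}{s-\mu}.$$

We claim that

$$df_K(vw)=0\qquad\text{whenever }wBv=0.\tag{13}$$

If $f$ is bounded on the set in the lemma, then $t\mapsto f(K+tvw)$ is a bounded polynomial, and (13) follows.

Suppose instead that $\mathcal J$ is unbounded below. For $v$ supported on two indices $a,b$,

$$f(K+vw)=f(K)+c_av_a+c_bv_b+c_{ab}v_av_b .$$

This function has constant sign on the convex set $wBv\le0$. That set contains a ray in one of the directions $\pm(1,1)$ and a ray in one of the directions $\pm(1,-1)$. Hence $c_{ab}=0$. The remaining affine function has no zero on the subspace $wBv=0$, so it is constant there. Vectors with at most two nonzero entries span $\ker(wB)$, and (13) follows.

*Step 2: $f$ is a linear functional of $\chi_{A_K}$.* By Heymann's lemma [18, Lemma 2.2], some feedback makes the plant controllable from $b_1$. Changing the first row then gives $K_0\in\mathcal O$ with $(A_{K_0},b_1)$ controllable. For fixed $k_2,\dots,k_m$ near their values at $K_0$, the map $k_1\mapsto\chi_{A_K}$ is an affine bijection onto the monic polynomials of degree $n$. Thus $(\chi_{A_K},k_2,\dots,k_m)$ are local coordinates.

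Let $\Delta$ be a direction at $K\in\mathcal O$ along which $\chi_{A_K}$ is stationary. Let $w_k,r_k$ be dual bases of left and right eigenvectors of $A_K$. The eigenvalues are simple and stationary, so $w_kB\Delta r_k=0$. Since $\Delta=\sum_k(\Delta r_k)w_k$, (13) gives $df_K(\Delta)=0$.

Hence, near $K_0$, $f$ depends only on $\chi_{A_K}$. The dependence is affine because $f$ is affine in $k_1$. So there is a linear functional $\mathcal F$ on the polynomials of degree at most $n$ with

$$f(K)=\mathcal F(\chi_{A_K}).\tag{14}$$

Both sides are polynomials in $K$, so (14) holds for all $K$.

*Step 3: identification of $\mathcal F$.* Use state coordinates in which $A_{K_0}=\operatorname{diag}(\mu_k)$. Write $\chi_0=\chi_{A_{K_0}}$, $p=b_1$, $q=b_2$, and

$$c_k=\mathcal F\big(\chi_0/(s-\mu_k)\big)\big/\mathcal F(\chi_0).$$

The denominator is $f(K_0)\ne0$. All $p_k$ are nonzero by controllability from $b_1$.

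Add row vectors $\delta$ and $\delta'$ to the first two rows of $K_0$. For the resulting gain $K$,

$$\frac{\chi_{A_K}(s)}{\chi_0(s)}=1-\sum_k\frac{\delta_kp_k+\delta'_kq_k}{s-\mu_k}+\sum_{k\ne l}\frac{\delta_k\delta'_l(p_kq_l-p_lq_k)}{(s-\mu_k)(s-\mu_l)} .$$

Partial fractions and (14) give

$$\frac{f(K)}{f(K_0)}=1-\sum_kc_k(\delta_kp_k+\delta'_kq_k)+\delta S\delta'^\top,\qquad S_{kl}=(p_kq_l-p_lq_k)\frac{c_k-c_l}{\mu_k-\mu_l},$$

with $S_{kk}=0$. The matrix $S$ is skew-symmetric.

On the other hand, let $R_0$ be the matrix whose determinant is $f(K_0)$, and put $g_{ab}=H^aR_0^{-1}\mathbf e_b$. The definition of $f$ gives

$$f(K)/f(K_0)=(1-\delta g_{11})(1-\delta'g_{22})-(\delta g_{12})(\delta'g_{21}).$$

Comparing the two expressions yields

$$(g_{11})_k=c_kp_k,\qquad (g_{22})_k=c_kq_k,\qquad S=g_{11}g_{22}^\top-g_{12}g_{21}^\top .$$

By skew-symmetry, $(\delta g_{11})(\delta g_{22})=(\delta g_{12})(\delta g_{21})$ for all $\delta$. By unique factorization, $g_{12}g_{21}^\top$ equals $g_{11}g_{22}^\top$ or $g_{22}g_{11}^\top$. Thus either $S=0$, or $S_{kl}=c_kc_l(p_kq_l-p_lq_k)$ for all $k,l$.

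Join $k$ and $l$ by an edge when $q_k/p_k\ne q_l/p_l$. Since $p$ and $q$ are independent, this graph is complete multipartite with at least two classes. It is therefore connected.

- If $S=0$, then $c_k=c_l$ on every edge, so all $c_k$ are equal.
- Otherwise, $c_k-c_l=(\mu_k-\mu_l)c_kc_l$ on every edge. If one $c_k$ vanishes, all do. If none vanishes, $\mu_k+1/c_k$ has a common value $\mu$, so $c_k=1/(\mu-\mu_k)$.

For any $K$, write $\chi_{A_K}/\chi_0=1+\sum_k t_k/(s-\mu_k)$. Then

$$f(K)/f(K_0)=1+\sum_k c_kt_k,\qquad \sum_k t_k=-\operatorname{tr}B(K-K_0).$$

If the $c_k$ are equal, $f$ is affine in $\operatorname{tr}(BK)$. If $c_k=1/(\mu-\mu_k)$, it is a multiple of $\chi_{A_K}(\mu)$. Since $f(0)=1$, we obtain

$$f(K)=1-c\operatorname{tr}(BK)\qquad\text{or}\qquad f(K)=\det(I-KP(\mu)),\quad \mu\notin\sigma(A).$$

*Step 4: recovery of the $H^a$.* Put $h_{ab}=H^a\mathbf e_b$. The part of $f$ that is multilinear in exactly a given set of rows of $K$ is, up to sign, the corresponding principal minor of $[k_ah_{ab}]$.

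In the first case, the minors of orders one and two give $h_{aa}=cb_a$ and $h_{ab}h_{ba}^\top=c^2b_ab_b^\top$. This is (b).

In the second case, the vectors $\pi_a=P(\mu)\mathbf e_a$ are independent. The minors of orders one and two give $h_{ab}=t_{ab}\pi_b$ with $t_{aa}=1$ and $t_{ab}t_{ba}=1$. The quantities $k_a\pi_b$ are independent variables, so the minors of order three give $t_{ab}t_{bc}t_{ca}=1$. With $\theta_b=t_{1b}$ we get $t_{ab}=\theta_b/\theta_a$, which is (a). ∎

### D. Proof of Theorem 1

Throughout the remaining proofs, $\nu=n+2$.

*Choice of $\Theta$.* If $\operatorname{ord}\phi\ge\bar d+1$, take $\tau_i=0$ and $\theta_i=1$.

Otherwise, take $\tau_i$ from (6). By Assumption 4, $\zeta(\sigma_u)$ avoids $(-\infty,0]$. Put $w=1/z$ in discrete time and $w=(1-z)/(1+z)$ in continuous time. In both cases $w$ maps $\mathbb U\cup\{\infty\}$ onto the closed unit disc.

Let $h(w)$ be a real polynomial that agrees with the principal branch of $-\log\zeta$ to order $\nu$ on $\sigma_u$. Take a Taylor polynomial of $e^h$ of high degree and add a small Hermite correction. This gives a real polynomial $g(w)$ that has no zero on the closed disc and agrees with $1/\zeta$ to order $\nu$ on $\sigma_u$.

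Set $\theta=\zeta g(w)$ and $\theta_i=\theta^{\tau_i}$. Then $\theta_i$ and $\theta_i^{-1}$ are stable, $\operatorname{ord}\theta_i=\tau_i$, and $\theta_i-1$ vanishes to order $\nu$ on $\sigma_u$.

*Realization.* With $W$ from (8) and $\mathcal L$ from Section VI-B, define

$$V=\operatorname{col}(\theta_i^{-1}I)\;W\;\big(\mathcal L+[\,0\ \ P(\Theta-I)\,]\big).$$

The $i$th block of $VZ$ is

$$\theta_i^{-1}P(\phi)\Theta=\sum_j(\theta_j/\theta_i)(\phi I-A)^{-1}B_jS_j .$$

The coefficient of $S_j$ is $O(z^{\tau_j-\tau_i-\operatorname{ord}\phi})$, which is $O(z^{-d_{ij}-1})$ by the choice of the $\tau_i$. By (5), this block equals $R_iY_i$ with $R_i$ proper. Lemma 4(ii) therefore gives a network satisfying (7).

The network is consistent. Indeed, $P(\phi)-P$ is analytic on $\sigma_u$ by Lemma 3(i), and the zeros of $\theta_j/\theta_i-1$ cancel the poles of $P(\phi)$ there.

*Stability of $\Gamma$.* The outer factors of $V$ are stable, so $\mathfrak p(V)$ divides $\mathfrak p(W)$. Write $A=\operatorname{diag}(A_s,A_u)$ with $\sigma(A_u)=\sigma_u$ and $A_s$ stable. By (C2), $\alpha(A_u)=\beta(A_u)A_u$. Hence

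$$\alpha(z)I-\beta(z)A_u=(zI-A_u)Q(z)$$

for a polynomial matrix $Q$, and

$$W=\operatorname{diag}(\alpha I-\beta A_s,\ Q)^{-1}\operatorname{diag}\big(\beta(zI-A_s),\ \beta I\big).$$

By Lemmas 1 and 4, the unstable factor of $\chi_E$ divides

$$\det(\alpha I-\beta A)/\chi_{A_u}.\tag{15}$$

So the polynomial $\Gamma$ of Lemma 3(ii) is stable. The remaining roots of (2) solve $\phi(z)\in\sigma(A_K)$. Under (C3) they lie outside $\mathbb U$ whenever $\sigma(A_K)\subset\Omega$.

*Convergence.* Suppose (C4) holds, and let $z\in\mathbb U$ be a root of $\alpha-\mu\beta$ with $\mu\in\sigma(A)$. Then $z\in\sigma_u$. By (C2), $z=\mu$ and the root is simple. Therefore (15) is stable, and so is $\chi_E$.

It follows that the cascade of (3) and (4) is stabilizable from $u$. Its transfer matrix $H_i-P$ to $\hat x_i-x$ is stable, by (C4) and consistency. A stabilizable realization of a stable transfer matrix has no observable unstable mode. Hence the network is convergent. ∎

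### E. Proof of Theorem 2

For each scalar input $a$, let $H^a(z)=H_i(z)$, where $i$ is the node that applies it. Let $\bar H$ be the matrix with columns $H^a\mathbf e_a$. Fix $\lambda\in\sigma_u$. By consistency, $\bar H-P$ is analytic at $\lambda$, so $\bar H\not\equiv0$.

*Form of the network.* Fix a real $z>1$ that is not a root of $\chi_A\chi_E$. By (12), the function $f$ of Lemma 5, built from the $H^a(z)$, equals $\chi_{\rm cl}(z;K)/\chi_{\rm cl}(z;0)$. It is nonzero when $\sigma(A_K)\subset\Omega$. In discrete time it is also bounded on these gains, because $\chi_{\rm cl}$ is monic of fixed degree with its roots in the unit disc. By Assumption 3, Lemma 5 applies.

Suppose (b) holds for infinitely many $z$. Since $\bar H\not\equiv0$, we have $c\ne0$ for all but finitely many of them. By rationality, the columns of $H^a(z)$ are then multiples of $b_a$ for all $z$.

By consistency, each $H^a$ has the same principal part at $\lambda$ as $P$. The columns of this nonzero principal part would thus be multiples of both $b_1$ and $b_2$. This is impossible, so (a) holds for all large real $z$.

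In case (a), $A\bar H+B=\mu\bar H$. Thus $\mu$ is a ratio of entries of real rational matrices, say $\mu=\phi(z)$. With $\theta_1=1$, the $\theta_b$ are likewise ratios of entries of $H^1$ and $\bar H$. Inputs applied by the same node have the same $H^a$, and hence the same $\theta_a$. This proves (7), together with $\bar H=P(\phi)$.

*Condition (C1).* As $z\to\infty$, we have $\bar H\to0$ and $\phi\bar H\to B$. So $\operatorname{ord}\phi\ge1$. Let $\tau_i=\operatorname{ord}\theta_i$, and let $B^+$ be a left inverse of $B$. By (7) and Lemma 4(i),

$$S_j=(\theta_i/\theta_j)\,S_jB^+(\phi I-A)\,R_i\,Y_i .$$

The factor multiplying $Y_i$ is $O(z^{\operatorname{ord}\phi+\tau_i-\tau_j})$. By (5), $d_{ij}\le\operatorname{ord}\phi-1+\tau_i-\tau_j$. By (6), $\operatorname{ord}\phi\ge d+1$.

*Condition (C2).* This follows from Lemma 3(i), because $P(\phi)-P=\bar H-P$ is analytic on $\sigma_u$.

*Condition (C3).* Let $\mu\in\Omega$. Since $n\ge2$, Assumption 3 and pole placement give a $K$ with $\mu\in\sigma(A_K)\subset\Omega$. By Lemma 3(ii), every solution of $\phi(z)=\mu$ is a closed-loop pole. It therefore lies outside $\mathbb U$.

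*Condition (C4).* If the network is convergent, $P(\phi)-P$ is stable. So $P(\phi)$ has no pole in $\mathbb U\setminus\sigma_u$. Every eigenvalue of $A$ is a pole of $P$, and (C4) follows.

The final statement of the theorem follows by combining this with Theorem 1. ∎

### F. Proof of Theorem 3

All $d_{ij}$ with a given $i$ vanish exactly when $\zeta Y_i$ has a proper left inverse. This holds exactly when its value at infinity has full column rank. The only block rows of that value that can be nonzero are $C_iB$ and the $S_j$ with $j\in\mathcal I_i$. Hence (9) is equivalent to $\bar d=0$, and so to $d=0$.

If $d=0$, then $\phi(z)=z$ satisfies (C1)–(C4) with $\Omega=\mathbb C\setminus\mathbb U$, and Theorem 1 applies.

Conversely, Theorem 2 gives a $\phi$ satisfying (C1)–(C3) for this $\Omega$. In continuous time, $\operatorname{ord}\phi\ge2$ would give $\operatorname{Re}\phi<0$ at some large $z\in\mathbb U$. Hence $d=0$.

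In discrete time, $q=z/\phi$ is proper and stable, and $|q|\le1$ on $\mathbb U$ by the maximum principle. Suppose $q\not\equiv1$. By (C2), $q-1\sim c(z-\lambda)^k$ with $k\ge2$ at a point $\lambda\in\sigma_u$. The directions from $\lambda$ into $\mathbb U$ contain an open half-turn, so $\operatorname{Re}q>1$ somewhere in $\mathbb U$. This is a contradiction. Thus $\phi(z)=z$ and $d=0$. ∎

### G. Proof of Theorem 4

In this section and the next, $\Lambda$ is any finite symmetric subset of the boundary of $\mathbb U$ that contains the boundary eigenvalues of $A$. We also make $\phi-z$ vanish to order $\nu$ on $\Lambda$, for use in Theorem 6.

Fix an integer $k\ge\max\{\bar d,1\}$. By Theorem 1, it suffices to find $\phi$ with $\operatorname{ord}\phi\ge k+1$ that satisfies (C2)–(C4).

*Continuous time.* Let

$$b(z)=\prod_{\lambda\in\sigma_u\cup\Lambda}\Big(\frac{z-\lambda}{z+1}\Big)^{\nu},\qquad \phi(z)=z\big[1-b(z)+b(z)(1+\epsilon z)^k\big],\quad\epsilon>0 .$$

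Then $\operatorname{ord}\phi=k+1$ and (C2) holds.

Choose $R$ so that $|1-b|\le1/4$ for $|z|\ge R$ and $\Omega\cup\sigma(A)\subset\{|\mu|<R/2\}$. For $z\in\mathbb U$ with $|z|\ge R$, we have $|1+\epsilon z|\ge1$, and so $|\phi|\ge R/2$.

On the half-disc $\mathbb U\cap\{|z|\le R\}$, $\phi\to z$ and $\phi'\to1$ uniformly as $\epsilon\to0$. For small $\epsilon$, $\phi$ therefore avoids the compact set $\Omega\cup(\sigma(A)\setminus\mathbb U)$ there. It is also injective on this convex set, since $\operatorname{Re}\phi'>0$, and it fixes $\sigma_u$. This proves (C3) and (C4).

*An approximation fact.* In discrete time, let $q_0$ and $q_1$ be proper stable real rational functions that agree on $\Lambda$. Put

$$q_\epsilon=q_1+e_\epsilon^{\nu}\,(q_0-q_1),\qquad e_\epsilon(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z-(1-\epsilon)\lambda},\quad 0<\epsilon<1.\tag{16}$$

On $\mathbb U$ we have $|e_\epsilon|\le2^{|\Lambda|}$, and $e_\epsilon\to1$ uniformly away from $\Lambda$. Since $q_0-q_1$ vanishes on $\Lambda$, it follows that $q_\epsilon\to q_0$ uniformly on $\mathbb U$. Moreover, $q_\epsilon-q_1$ vanishes to order $\nu$ on $\Lambda$. It also keeps the zeros of $q_0-q_1$ in $\mathbb U\cup\{\infty\}$, with their orders.

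*Discrete time with $\varrho(A)=1$.* Put

$$s(z)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\frac{z+\lambda}{z-\lambda},\qquad p=\Big(\frac{s-1}{s+2}\Big)^k .$$

Since $\operatorname{Re}s\ge0$ on $\mathbb U$, the function $p$ is stable, equals $1$ on $\Lambda$, and has modulus below $1$ elsewhere on $\mathbb U$. Also $p=O(z^{-k})$, and

$$c_\lambda(z):=\frac{\lambda(1-p(z))}{z-\lambda}\ \to\ c:=\tfrac32k|\Lambda|\qquad(z\to\lambda).$$

Choose disjoint neighborhoods $\mathcal V_\lambda$ of the points of $\Lambda$ in $\mathbb U$ so small that, for $z\in\mathcal V_\lambda$,

- $|c_\lambda(z)-c|\le1/6$, and
- $z/(1-(1-p(z))t)\notin\Omega\cup(\sigma(A)\setminus\{\lambda\})$ for all complex $t$ with $|t|\le3$.

Then choose $\delta\in(0,1)$ with $c\delta<1/2$ and $|p|\le1-3\delta$ on the rest of $\mathbb U$.

Apply (16) with $q_0$ a high power of $p$. Take for $q_1$ a real polynomial in $1/z$ that is $O(z^{-k})$ and agrees with $1$ to order $\nu$ on $\Lambda$. This gives a stable $h=O(z^{-k})$ that agrees with $1$ to order $\nu$ on $\Lambda$, with $|h|\le1+\delta$ on $\mathbb U$ and $|h|\le\delta$ outside the $\mathcal V_\lambda$. Define

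$$q=1-(1-p)(1-h)=p+h(1-p),\qquad \phi=z/q .$$

Then $\operatorname{ord}\phi\ge k+1$ and (C2) holds.

Outside the $\mathcal V_\lambda$ we have $|q|\le1-\delta$, so $|\phi|>1$. In $\mathcal V_\lambda$, $\phi$ avoids $\Omega\cup(\sigma(A)\setminus\{\lambda\})$ by the choice of the neighborhood. Finally,

$$z-\lambda q=(z-\lambda)\big(1+c_\lambda(z)(1-h)\big),$$

and the last factor has real part at least $1-c\delta-\frac12>0$. So $\phi=\lambda$ in $\mathcal V_\lambda$ only at $z=\lambda$. This proves (C3) and (C4). ∎

### H. Proof of Theorem 5

Put $q=z^{d+1}/\phi$ and $\gamma=1/\rho>1$. By the maximum principle, (C1) and (C3) together say that $q$ is proper and stable with $\sup_{\mathbb U}|q|<\gamma$. Condition (C2) says that $q-z^d$ vanishes to order $\kappa_\lambda+1$ at each $\lambda\in\sigma_u$. By Theorem 2, a consistent network serves the disc if and only if such a $q$ exists.

*Necessity.* Such a $q$ satisfies $q(T)=T^d$. Lemma 2 with $s=1$ gives

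$$\gamma^2X-T^dX(T^\top)^d\succ0,\tag{17}$$

which is equivalent to $\rho<\rho^*$.

*Sufficiency.* Assume (17). Apply Lemma 2, with $s<1$, to the controllable pair

$$T'=\operatorname{diag}\big(T,\operatorname{diag}(\lambda)_{\lambda\in\Lambda}\big),\qquad g'=\operatorname{col}(g,1,\dots,1).$$

As $s\uparrow1$, the leading block of the matrix in Lemma 2 tends to (17), and the off-diagonal blocks stay bounded. The entry indexed by $\lambda,\lambda'\in\Lambda$ is

$$\frac{s^2\big(\gamma^2-(\lambda\bar\lambda')^d\big)}{\lambda\bar\lambda'-s^2}.$$

It stays bounded if $\lambda\ne\lambda'$ and tends to $+\infty$ if $\lambda=\lambda'$. By the Schur complement, the matrix is positive definite for $s$ near $1$.

We obtain a proper stable $q_0$ with $\sup_{\mathbb U}|q_0|<\gamma$, $q_0(T)=T^d$, and $q_0(\lambda)=\lambda^d$ on $\Lambda$. Averaging it with $\overline{q_0(\bar z)}$ makes it real.

Let $q_1$ be a real polynomial in $1/z$ with $q_1(T)=T^d$ that agrees with $z^d$ to order $\nu$ on $\Lambda$. For small $\epsilon$, the function $q_\epsilon$ in (16) meets all the requirements. If $\Lambda$ is empty, Lemma 2 with $s=1$ suffices.

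*Estimates.* The bound $\rho^*\le\varrho(A)^{-d}$ holds because a norm dominates the spectral radius. The largest Jordan block of $T$ at an eigenvalue of maximal modulus has size $\kappa+1$. So $\|T^d\|$ lies within constant factors of $d^\kappa\varrho(A)^d$.

For (11), put $a=1/\lambda$ and take

$$T^{-1}=\begin{bmatrix}a&1-a^2\\0&a\end{bmatrix}.$$

Then $TT^\top-I$ is positive semidefinite of rank one, so we may choose $g$ such that $X=I$. Now

$$T^d=\lambda^d\begin{bmatrix}1&-d(\lambda-1/\lambda)\\0&1\end{bmatrix},$$

whose norm is $|\lambda|^d\big(c+\sqrt{1+c^2}\big)$. ∎

### I. Proof of Theorem 6

Include the given frequencies in the set $\Lambda$ of Sections VI-G and VI-H. In Section VI-D, also make $\theta-1$ vanish to order $\nu$ at these points. This is possible because either $\Theta=I$ or $-1\notin\Lambda$.

Both $\phi-z$ and $\theta_i-1$ now vanish to order $n+2$ on $\Lambda$. By the expansion in Section VI-A, $H_i-P$ vanishes on $\Lambda$.

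Let $\Sigma$ be the closed-loop transfer matrix from $r$ to $u$, which is stable. The closed-loop transfer matrix from $r$ to $\hat x_i-x$ is $(H_i-P)\Sigma$. It is stable and vanishes on $\Lambda$. Since the loop is internally stable, $\hat x_i-x\to0$. Finally,

$$\partial(x-x_r)=A_K(x-x_r)+\sum_iB_iK_i(\hat x_i-x),$$

so $x-x_r\to0$. ∎
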